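# How the rate of regularized regression with a Gaussian kernel can depend on the penalty exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study clipped least-square regression with penalty $\lambda\|f\|_K^q$, $q\ge1$, for bounded outputs and a Gaussian kernel on $[0,1]^d$, $d\ge2$. The parameter $\lambda$ is chosen optimally for the distribution and the sample size, but does not depend on the sample. We determine every way in which the exponent of the learning rate can depend on $q$ for one fixed distribution. A function of $q$ occurs if and only if it is a lower limit of nonnegative continuous functions. If the regularization error must be $O(\lambda^\beta)$ for a given $0<\beta<1$, the only further restriction is that the function is at least $1$. Without that requirement, the error can be $O(\sqrt m\,e^{-\sqrt m})$ for all $q$ in any prescribed $F_\sigma$ set and decay arbitrarily slowly for all other $q$. The examples are discrete and noise-free, and the lower bounds hold for infinitely many sample sizes $m$.

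**Keywords:** learning theory; regularized scheme; Gaussian kernel; penalty exponent; lower bound

**AMS Subject Classifications:** 68T05; 62G08; 46E22

## 1. Introduction

The subject of this paper is the algorithm

$$f_{\mathbf z,q,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^q\Big\},\qquad q\ge1. \tag{1}$$

We ask how far one can strengthen the statement that its learning rate does not depend on $q$.

Mendelson and Neeman [6] showed that penalties of less than quadratic growth give good rates. In 2009, Steinwart *et al.* [11] obtained, under eigenvalue assumptions, optimal rates that are the same for all $q\ge1$. They argued that $q$ may therefore be chosen on algorithmic grounds. In 2011, Zhang, Cao and Xu [13] treated kernels of logarithmic complexity, such as the Gaussian. When the regularization error is $O(\lambda^\beta)$, they proved the bound $O(m^{-\beta}+(\log m)^s/m)$ for every $q$. In 2014, Lin *et al.* [5] found a similar independence for $l^q$ coefficient penalties. Audiffren and Kadri [2] noted that all exponents $q>1$ share one regularization path, although the algorithms need not behave alike.

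These rates are guarantees over classes of distributions. They leave open whether $q$ matters for a given distribution, and we know of no earlier example in which two exponents $q\ge1$ have different optimally tuned rates. For the Gaussian kernel in dimension $d\ge2$, with bounded outputs and sample-independent $\lambda$, we obtain the following answer.

* Under the hypotheses of [13] with $\beta<1$, the exponent $\beta$ of the rate can be raised to $1$ for every $q$. Beyond this level the independence of $q$ fails completely. Every lower limit $\gamma\ge1$ of continuous functions of $q$ is the exact rate exponent of one distribution satisfying those hypotheses, and no other function is.
* Without the approximation hypothesis, the same holds with $\gamma\ge0$. Moreover, the algorithm can be faster than every power of $1/m$ on any prescribed $F_\sigma$ set of exponents, and arbitrarily slow along a subsequence for all the others.

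Our examples are discrete and noise-free. One rare point multiplies the norm of the solution by about $R$, and hence the equivalent ridge parameter by about $R^{q-2}$. Other points make the ridge path accurate only in prescribed windows. Whether one $\lambda$ serves both kinds of sample then depends on $q$.

Several ingredients are borrowed. Layers of rapidly decreasing mass are standard in slow-rate and individual lower bounds [1,3]. Rare points of high leverage are used against truncated least squares in [7]. The orthogonality of horizontal and vertical directions for a product kernel is a form of the Markov property in [8].

Section 2 fixes the setting. Section 3 proves two restrictions on the rate exponent. Section 4 constructs a finite problem that separates two sets of exponents. Section 5 combines such problems to prove the main theorems, and Section 6 concludes.

## 2. Review of the learning problem

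Let $X=[0,1]^d$, $d\ge2$, and $K(x,x')=\exp(-|x-x'|^2/\sigma^2)$ with $\sigma>0$ fixed. Write $\|\cdot\|$ for the norm of $\mathcal H_K$, so that $\|f\|_\infty\le\|f\|$. Let $\rho$ be a distribution on $X\times[-1,1]$; other output bounds reduce to this one by scaling. Denote the regression function by $f_\rho$, the norm of $L_2(\rho_X)$ by $\|\cdot\|_\rho$, the empirical error by $\mathcal E_{\mathbf z}$, and clipping to $[-1,1]$ by $\pi$.

The minimizer $f$ in (1) lies in the span of the $K_{x_i}$. There $\mathcal E_{\mathbf z}$ is strictly convex, so $f$ is unique. If $f\ne0$, the first-order conditions give (see also [2])

$$f=f_{\mathbf z,2,\mu},\qquad \mu=\tfrac q2\lambda\|f\|^{q-2}. \tag{2}$$

**Definition 1.** The *optimally tuned error* and the *learning exponent* of $\rho$ are

$$\mathcal R_m(q)=\inf_{\lambda>0}\mathbf E\|\pi(f_{\mathbf z,q,\lambda})-f_\rho\|_\rho^2,\qquad \gamma_\rho(q)=\liminf_{m\to\infty}\frac{-\log\mathcal R_m(q)}{\log m}.$$

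Thus $\gamma_\rho(q)\in[0,\infty]$ is the supremum of all $\gamma$ with $\mathcal R_m(q)=O(m^{-\gamma})$.

**Definition 2** (see [13]). The distribution $\rho$ has *approximation exponent* $\beta\in(0,1]$ if

$$\mathcal D_2(\lambda):=\inf_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|^2\}\le c_\beta\lambda^\beta\quad\text{for all }\lambda>0 .$$

The covering numbers of the unit ball of $\mathcal H_K$ in $C(X)$ satisfy $\log\mathcal N(t)\le c(\log(1/t))^{d+1}$ for $t\le1/2$ [14]. So the complexity hypothesis of [13] holds throughout.

Our examples lie in a two-dimensional face of $X$. Restriction to that face changes neither $\mathcal R_m$ nor $\mathcal D_2$, so we take $d=2$ in the constructions. Let $k$ be the one-dimensional Gaussian kernel, $k_t=k(t,\cdot)$ and $k_t'=\partial_tk_t$. We use three standard facts (see [10, Chapter 4] and [9, Part Five, Problem 75]).

* **(G1)** $\mathcal H_K=\mathcal H_k\otimes\mathcal H_k$, and this space is dense in $C(X)$. The map $x\mapsto K_x$ is smooth. We denote its Lipschitz constant by $\kappa_1$.
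* **(G2)** The functions $\partial_t^jk_t$, for distinct pairs $(t,j)$, are linearly independent. For fixed $t$ they span a dense subspace of $\mathcal H_k$.
* **(G3)** A nonzero combination of $k_{t_1},\dots,k_{t_r}$ has at most $r-1$ zeros. If $k'_{t_1}$ is also allowed, it has at most $r$ zeros.

## 3. Two restrictions on the learning exponent

**Lemma 1.** *The function $\gamma_\rho$ is the pointwise lower limit of a sequence of continuous functions $[1,\infty)\to[0,\infty)$.*

*Proof.* Fix $\mathbf z$, and let $f^\dagger$ minimize $\mathcal E_{\mathbf z}$ on the span of the $K_{x_i}$. Every solution of (1) has norm at most $\min(\|f^\dagger\|,\lambda^{-1/q})$. Define the solution to be $f^\dagger$ at $\lambda=0$ and $0$ at $\lambda=\infty$. By compactness and uniqueness it is continuous in $(q,\lambda)\in[1,\infty)\times[0,\infty]$. By bounded convergence, so is the expected error. Since $[0,\infty]$ is compact, $\mathcal R_m$ is continuous, and $\mathcal R_m\le1$. Now take the functions $\min\{m,-\log\mathcal R_m/\log m\}$. ■

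**Lemma 2** (see [13, Theorem 1] and [12]). *Let $r,t>0$. With probability at least $1-\mathcal N(t/(16r))e^{-3mt/2048}$, every $f$ with $\|f\|\le r$ satisfies*

$$\|\pi(f)-f_\rho\|_\rho^2\le2\{\mathcal E_{\mathbf z}(\pi(f))-\mathcal E_{\mathbf z}(f_\rho)\}+2t .$$

The next bound is a routine consequence. That one can pass the rate $m^{-\beta}$ in expectation was shown for a randomized ridge estimator in [4].

**Proposition 1.** *If $\rho$ has approximation exponent $\beta$, then $\mathcal R_m(q)=O((\log m)^{d+1}/m)$ for every $q\ge1$. In particular, $\gamma_\rho\ge1$.*

*Proof.* Definition 2, applied at $m^{-1/\beta}$, gives $f_0$ with $\|f_0-f_\rho\|_\rho^2\le2c_\beta/m$ and $\|f_0\|^2\le2c_\beta m^{1/\beta}$. Take $\lambda=m^{-1-q/(2\beta)}$ and $f=f_{\mathbf z,q,\lambda}$. Since $f_0$ does not depend on the sample,

$$\mathbf E\{\mathcal E_{\mathbf z}(\pi(f))-\mathcal E_{\mathbf z}(f_\rho)\}\le\|f_0-f_\rho\|_\rho^2+\lambda\|f_0\|^q=O(1/m).$$

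Apply Lemma 2 with $r=\lambda^{-1/q}$ and $t=C(\log m)^{d+1}/m$. For large $C$ the exceptional probability is at most $1/m$. On that event the inequality fails by at most $12$. Taking expectations gives the claim. ■

## 4. A finite problem that separates two sets of exponents

We begin with a lemma on ridge problems whose weights have different orders of magnitude.

**Lemma 3.** *Consider a sequence of problems with a fixed finite index set. In each, $f$ minimizes $\mathcal Q(\xi(f))+\mu\|f\|^2$. Here $\mu>0$, $\xi_x(f)=\langle f,\phi_x\rangle-\bar y_x$, and $\mathcal Q$ is a quadratic form with $\mathcal Q(\xi)\asymp\sum_xh_x^2\xi_x^2$ uniformly along the sequence, where $h_x>0$. Assume that:*

* *the $\phi_x$ converge to linearly independent limits;*
* *$\xi(\Phi)$ is bounded, where either $\Phi=0$, or $\Phi$ is a multiple of one member $\phi_*$ of the family and $\|\Phi\|\sqrt\mu/h_*\to0$.*

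*Then $f=\Phi+\sum_xc_x\phi_x$, the vectors $c$ and $\xi=\xi(f)$ are bounded, and*

$$\xi_x=O(\sqrt\mu/h_x),\qquad c_x=O(h_x/\sqrt\mu)\ \ (x\ne*),\qquad \sum_xc_x\xi_x\le o(1). \tag{3}$$

*Proof.* There is $f^*=\Phi+O(1)$ with $\xi(f^*)=0$. Comparing $f$ with $f^*$ gives

$$\mathcal Q(\xi)/\mu+\|f-\Phi\|^2\le\|f^*-\Phi\|^2-2\langle\Phi,f-f^*\rangle .$$

Moreover, $|\langle\Phi,f-f^*\rangle|\le C\|\Phi\||\xi_*|=o(1)(\mathcal Q(\xi)/\mu)^{1/2}$. Hence $\mathcal Q(\xi)/\mu$ and $\|f-\Phi\|$ are bounded. This gives the boundedness of $c$ and $\xi$, and the first estimate.

With $\mathcal Q$ also denoting the bilinear form, the first-order condition is

$$\mu\langle f,U\rangle=-\mathcal Q\big(\xi,(\langle U,\phi_x\rangle)_x\big)\quad\text{for all }U.$$

Taking for $U$ the vector dual to $\phi_x$ and using the Cauchy–Schwarz inequality gives the second estimate. Taking $U=f-f^*$ gives $\sum_xc_x\xi_x+\langle\Phi,f-f^*\rangle\le0$, which yields the third. ■

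A *labelled set* is a finite subset of $(0,1)^2$ with labels $y(x)\in(-1,1)$. A sample from it is a finite sequence of pairs $(x,y(x))$, and the points that occur are called *seen*. The *error* of $f$ at $x$ is $|f(x)-y(x)|$.

Fix a labelled set $S$ whose minimal norm interpolant $g$ satisfies $0<\|g\|_\infty<1$. Fix $Q\ge3$ and disjoint compact sets $G_+,G_-\subset[1,Q]$, possibly empty. In four steps we enlarge $S$ to a *block* on which the exponents in $G_+$ succeed and those in $G_-$ fail.

**Step 1: windows.** Choose $0<\delta<1/10$ such that $|q-q'|>10\delta$ for $q\in G_+$, $q'\in G_-$. Put

$$W_0=(3Q-\delta,3Q+\delta),\qquad W_1=\{\zeta:|\zeta-(3Q+2-q)|<2\delta\text{ for some }q\in G_+\}\setminus\overline{W_0}.$$

Put $W_2=(7Q-\delta,7Q+\delta)$ if $G_+$ meets $[2-\delta,2+\delta]$, and $W_2=\emptyset$ otherwise. These sets are disjoint finite unions of open intervals, and $\overline{W_0\cup W_1}\subset(2Q,4Q)$.

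Let $\zeta_1<\dots<\zeta_N$ list the endpoints of their components together with the number $5Q=\zeta_L$. Set $\zeta_0=0$. *Cell* $l$ is $(\zeta_l,\zeta_{l+1})$ for $0\le l<N$, and $(\zeta_N,\infty]$ for $l=N$. Each component of a window is a cell.

**Step 2: grid and test points.** Let $A$ be the set of first coordinates of $S$, and fix $a\in A$. Let $\bar\chi$ be the component of $k_a'$ orthogonal to all $k_t$, $t\in A$, and let $\chi=\bar\chi/\|\bar\chi\|^2$. Then $\chi|_A=0$ and $\chi'(a)=1$. Choose a nondegenerate closed interval $I\subset(0,1)$ on which $\chi\ge\chi_0>0$. Put

$$n_0=8(|A|+N+1),\qquad \alpha_0=\frac{1-\|g\|_\infty}{2\|\chi\|_\infty}.$$

Let $n\ge n_0$ be even and $0<\alpha\le\alpha_0$. Take equally spaced points $t_1<\dots<t_n$ in $I$. Put $\chi_i=\chi(t_i)$ for odd $i$ and $\chi_i=0$ for even $i$, $1\le i\le n$. Let $\varphi\in\mathcal H_k$ have minimal norm subject to

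$$\varphi|_A=0,\qquad\varphi'(a)=0,\qquad\varphi(t_i)=\chi_i\quad(1\le i\le n).$$

Write $C_n=\|\varphi\|$ and $\Lambda=C_n+(2\|g\|+1)/\alpha$. Choose heights

$$0<b=b_0<b+\eta<b_N<\dots<b_1<1,\qquad \kappa_1\eta\Lambda\le\chi_0/4,$$

different from the second coordinates of $S$. Let $B$ consist of these heights and those coordinates. The *grid* $\Gamma=A\times B\supset S$ is labelled by $g$.

The *test points* are $w_i=(t_i,b+\eta)$ for odd $i$ and $w_i=(t_i,b)$ for even $i$. Their labels are $g(w_i)+\alpha\chi_i$. The function $\Psi=\varphi\otimes k_{b+\eta}$ has norm $C_n$, vanishes on $\Gamma$, and satisfies $\Psi(w_i)=\chi_i$.

**Step 3: gains.** We choose numbers $D>0$ and $v_0=0,v_1,\dots,v_N$. For $\nu\in\{0,1\}$ and $0\le l\le N$, define $p_l^\nu$ by

$$p_l^\nu\in\nu Dk_{b_L}+\operatorname{span}\{k_{b_0},\dots,k_{b_l}\},\qquad p_l^\nu(b_r)=v_r\quad(r\le l).$$

Its *gain* is $\theta_l^\nu=p_l^\nu(b+\eta)$.

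For $r>l$, let $\psi_{r,l}$ be the component of $k_{b_r}$ orthogonal to $k_{b_0},\dots,k_{b_l}$. By (G3) its only zeros are $b_0,\dots,b_l$. It is positive at $b_r$, and hence at $b+\eta$.

The difference $\Delta_l=\theta_l^1-\theta_l^0$ equals $D\psi_{L,l}(b+\eta)$ for $l<L$, and $0$ for $l\ge L$. Choose $D$ so that $\Delta_l\ge2$ for $l<L$.

Changing $v_l$ adds an arbitrary multiple of $\psi_{l,l-1}$ to $p_l^0$. So we can choose $v_1,\dots,v_N$ in turn to make $\theta_l^0$ equal to $1$ for cells in $W_0\cup W_2$, to $1-\Delta_l$ for cells in $W_1$, and to $0$ for the other cells. Note that $\theta_0^0=0$. Then

$$\theta_l^\nu=1\quad\text{if cell }l\text{ lies in }W_\nu\cup W_2. \tag{4}$$

For a cell $l$ outside $W_\nu\cup W_2$ we have

$$\theta_l^\nu\le0\ \ (\nu=0),\qquad\theta_l^\nu\ge2\ \ (\nu=1,\ l<L),\qquad\theta_l^\nu=0\ \ (\nu=1,\ l\ge L). \tag{5}$$

**Step 4: control points and the switch.** Let $R$ be large and $\varepsilon=e^{-R}$. In the rest of this section, limits and $O$-terms refer to $R\to\infty$ with all earlier choices fixed. For $0\le l\le N$, define the *control point*

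$$u_l=(a+h_l,b_l),\qquad h_l=\varepsilon R^{-\zeta_l/2},\qquad y(u_l)=g(u_l)+\alpha h_lv_l .$$

The *switch* is $u_*=(a+\varepsilon/R,\ b_L+\varepsilon)$, with $h_*=\varepsilon$. We use $l$ and $*$ as indices for $u_l$ and $u_*$. For grid and test points put $h_x=1$.

Let $\Pi$ be the orthogonal projection onto the functions that vanish on $\Gamma$. Put $\phi_x=K_x$ for $x\in\Gamma$, and $\phi_x=\Pi K_x/h_x$ for the other points. Let $\omega\neq0$ be the component of $k'_{b_L}$ orthogonal to all $k_t$, $t\in B$. Taylor's formula gives

$$\phi_l\to\bar\chi\otimes k_{b_l},\qquad \phi_*=k_a\otimes\omega+R^{-1}\bar\chi\otimes k_{b_L}+O(\varepsilon).$$

By (G2), the limits of the $\phi_x$ are linearly independent. The function $k_a\otimes\omega$ vanishes on every horizontal line of height in $B$. It is therefore orthogonal to every $\phi_x$ except $\phi_*$. Define

$$\Phi=\frac{\alpha DR}{\|\bar\chi\|^2}\,\phi_*=\Phi_0+\alpha D\,\chi\otimes k_{b_L}+o(1),\qquad \Phi_0=\frac{\alpha DR}{\|\bar\chi\|^2}\,k_a\otimes\omega, \tag{6}$$

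and give the switch the label $g(u_*)+\Phi(u_*)$. Here $\Phi(u_*)=\varepsilon\langle\Phi,\phi_*\rangle\asymp\varepsilon R$.

The *frame* is $F=\Gamma\cup\{u_0,\dots,u_N\}$. The block consists of $F$, the test points and the switch, and it is a labelled set for large $R$. The quantities $|F|,n_0,\alpha_0,\chi_0$ and the sequence $(C_n)$ are fixed before $n,\alpha,R$ are chosen. A sample has *state* $\nu=1$ if the switch is seen, and $\nu=0$ otherwise.

To apply Lemma 3, put

$$\xi_x(f)=f(x)-g(x)\quad(x\in\Gamma),\qquad \xi_x(f)=\langle f,\phi_x\rangle-\frac{y(x)-g(x)}{h_x}\quad(x\notin\Gamma).$$

Since $\Pi g=0$, for $x\notin\Gamma$ the residual $f(x)-y(x)$ is $h_x\xi_x$ plus a combination of the grid coordinates of $\xi$ with bounded coefficients. For samples of bounded size that contain $F$, it follows that $\mathcal E_{\mathbf z}(f)$ is a quadratic form in $\xi$, with

$$\mathcal E_{\mathbf z}(f)\asymp\sum_{x\text{ seen}}h_x^2\xi_x(f)^2. \tag{7}$$

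By (6), $\xi(\Phi)$ is bounded. Apart from the switch coordinate, so is $\xi(0)$. Hence the block has an interpolant of norm $O(R)$, and the block without the switch has one of norm $O(1)$.

The next lemma shows that a few seen test points cannot reveal the others.

**Lemma 4.** *Let $\|V\|\le\Lambda$. Suppose that $V(\cdot,b)$ is a combination of $k_a'$ and the $k_t$, $t\in A'$, where $A'\supset A$ and $|A'|\le n/4$. Then $|V(w_i)-\chi_i|\ge\chi_0/4$ for at least $n/4$ indices $i$.*

*Proof.* Suppose the inequality fails for both $i=2r-1$ and $i=2r$. We have $|V(t,b+\eta)-V(t,b)|\le\chi_0/4$ for all $t$. So $V(\cdot,b)-\chi/2$ is positive at $t_{2r-1}$ and negative at $t_{2r}$. By (G3), this happens for at most $n/4$ of the $n/2$ pairs. ■

We now find the limiting residuals at the test points. Let $J$ be the set of indices of the seen test points, and put

$$H_l=\operatorname{span}\{\bar\chi\otimes k_{b_r}\ (r\le l),\ \Pi K_{w_i}\ (i\in J)\}.$$

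Let $\Psi_l$ be the orthogonal projection of $\Psi$ onto $H_l$, and define

$$\mathbf e_l^\nu=\alpha(1-\theta_l^\nu)\big(\Psi_l(w_i)-\chi_i\big)_{i=1}^n .$$

**Lemma 5.** *Let $R\to\infty$ along a sequence. Take samples of state $\nu$ that contain $F$, with a fixed multiplicity for each point of the block. Write $\lambda=\varepsilon^2R^{-\tau}$, and suppose that $q\to\bar q$ in $[1,Q]$ and $\tau\to\bar\tau\in[2Q,\infty]$. Put*

$$f=f_{\mathbf z,q,\lambda},\qquad\zeta=\bar\tau+\nu(2-\bar q).$$

*Then $\mathcal E_{\mathbf z}(f)\to0$, and the vector $(f(w_i)-y(w_i))_i$ converges along a subsequence. Its limit is $\mathbf e_l^\nu$ if $\zeta$ lies in cell $l$. If $\zeta=\zeta_l$, its limit is a convex combination of $\mathbf e_{l-1}^\nu$ and $\mathbf e_l^\nu$.*

*Proof.* Comparison with an interpolant gives $\|f\|=O(R^\nu)$ and $\mathcal E_{\mathbf z}(f)=O(\lambda R^Q)=o(\varepsilon^2)$. By (7), $(1-\Pi)f\to g\ne0$. If $\nu=1$, then also $\xi_*\to0$, so $\langle f,\phi_*\rangle\asymp R$. Thus $\|f\|\asymp R^\nu$.

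By (2), $f$ solves the ridge problem with $\mu=\varepsilon^2R^{-\zeta'}$, where $\zeta'\to\zeta\ge Q+2$. Hence $R\sqrt\mu/h_*\to0$, and Lemma 3 applies with $\nu\Phi$ in place of $\Phi$. Pass to a subsequence on which $c$ and $\xi$ converge. By (3):

* $\xi_x\to0$ on the grid, at the seen test points, and at the switch if it is seen;
* $\xi_r\to0$ if $\zeta_r<\zeta$, and $c_r\to0$ if $\zeta_r>\zeta$.

If $\nu=1$, then $\xi_*=\langle f-\Phi,\phi_*\rangle=c_*\|\omega\|^2+o(1)$, so $c_*\to0$. Therefore $f-g-\nu\Phi_0$ converges to a function $U$. Since $\Phi_0(w_i)=0$, the limiting residual at $w_i$ is $U(w_i)-\alpha\chi_i$.

Suppose that $\zeta$ lies in cell $l$. Then

$$U\in\nu\alpha D\,\chi\otimes k_{b_L}+H_l,\qquad \partial_1U(a,b_r)=\alpha v_r\ \ (r\le l),\qquad U(w_i)=\alpha\chi_i\ \ (i\in J). \tag{8}$$

The equations prescribe the inner products of $U$ with the vectors spanning $H_l$, so (8) has only one solution. That solution is

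$$U_l=\alpha\,\chi\otimes p_l^\nu+\alpha(1-\theta_l^\nu)\Psi_l .$$

Indeed, $\partial_1\Psi_l(a,b_r)=0$ for $r\le l$, and $\Psi_l(w_i)=\chi_i$ for $i\in J$. Also $(\chi\otimes p_l^\nu)(w_i)=\theta_l^\nu\chi_i$ for every $i$, because $p_l^\nu(b)=0$. The last identity also shows that the limiting residual vector is $\mathbf e_l^\nu$.

Now suppose that $\zeta=\zeta_l$. Then $l\ge1$, and (8) holds except for the equation with $r=l$. Let $\phi^\perp$ be the component of $\bar\chi\otimes k_{b_l}$ orthogonal to $H_{l-1}$. We have

$$U=U_{l-1}+\bar c\,\phi^\perp,\qquad U_l=U_{l-1}+c'\phi^\perp,\qquad \lim\xi_l=(\bar c-c')\|\phi^\perp\|^2,$$

where $\bar c=\lim c_l$ and $c'$ is a real number. All other products $c_x\xi_x$ tend to zero. So (3) gives $\bar c(\bar c-c')\le0$, and $U$ lies on the segment from $U_{l-1}$ to $U_l$. ■

**Proposition 2.** *Fix $n$, $\alpha$ and $T$. For all large $R$, the following statements hold for $f=f_{\mathbf z,q,\lambda}$ and all samples $\mathbf z$ of size at most $T$ from the block.*

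(a) *Let $q\le Q$ and $\lambda=\varepsilon$. If $\mathbf z$ contains $S$ and lies in $F$, the error is at most $e^{-T}$ on $F$. If $\mathbf z$ contains $F$, the error is at most $3\alpha C_n$ at unseen test points and at most $e^{-T}$ on the rest of the block.*

(b) *For each $q\in G_+$ there is $\lambda>0$ such that, for every $\mathbf z$ containing $F$, the error is at most $e^{-T}$ on the whole block.*

(c) *For each $q\in G_-$ and each $\lambda>0$ there is a state $\nu$ with the following property. If $\mathbf z$ has state $\nu$, contains $F$ and has $|J|\le n/8$, then $\pi(f)$ has error at least $\alpha\chi_0/5$ at $n/4$ or more test points.*

*Proof.* Only finitely many patterns of multiplicities are possible. It is therefore enough to argue along sequences $R\to\infty$ on which the patterns are fixed, $q\to\bar q$, and $\tau\to\bar\tau\in[-\infty,\infty]$, where $\lambda=\varepsilon^2R^{-\tau}$.

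We always have $\|f\|=O(R)$. The switch is within $2\varepsilon$ of the grid point $(a,b_L)$, and their labels differ by $O(\varepsilon R)$. So the error at the switch tends to zero whenever the error on $\Gamma$ does.

(a) Let $f^\circ=g$ in the first case and $f^\circ=g+\alpha\Psi$ in the second. Then $\mathcal E_{\mathbf z}(f^\circ)=O(\varepsilon^2R^2)=o(\lambda)$. Hence $\mathcal E_{\mathbf z}(f)\to0$ and $\|f\|\le\|f^\circ\|+o(1)$. Since $g$ is a combination of the $K_x$, $x\in S$, we get $\langle f,g\rangle\to\|g\|^2$. Therefore

$$\|f-g\|^2\le\|f^\circ\|^2-\|g\|^2+o(1).$$

The right side is $o(1)$ in the first case. In the second it is $\alpha^2C_n^2+o(1)$, as $\Psi\perp g$. Both claims follow.

(b) Take $\tau=7Q+(q-2)/2$ if $|q-2|\le\delta$, and $\tau=3Q-\frac\delta2\operatorname{sgn}(q-2)$ otherwise. For both states, $\tau+\nu(2-q)$ lies in $W_\nu\cup W_2$, at distance at least $\delta/2$ from its complement. By Lemma 5 and (4), all errors tend to zero.

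(c) Suppose the claim fails along a sequence, with one offending pattern for each state. The test labels have modulus at most $1-\alpha\chi_0$, so it suffices to bound the errors of $f$ itself from below.

Suppose first that $\bar\tau<\zeta_1$, and use state $0$. Since $v_0=0$ and $\varphi(a)=\varphi'(a)=0$,

$$\mathcal E_{\mathbf z}(g+\alpha\Psi)=O(\varepsilon^4+h_1^2)=o(\lambda).$$

So $V=(f-g)/\alpha$ has norm at most $\Lambda$ for large $R$. Its restriction to height $b$ involves at most $|A|+N+1+n/8\le n/4$ functions $k_t$. Lemma 4 gives a contradiction.

Suppose next that $\bar\tau\ge\zeta_1$. Choose the state as follows.

* If $\bar\tau\notin\overline{W_0\cup W_2}$, take $\nu=0$.
* If $\bar\tau\in\overline{W_0}$, take $\nu=1$. Then $|\zeta-(3Q+2-\bar q)|\le\delta$ with $\bar q\in G_-$. So $\zeta\notin\overline{W_1}$ and $\zeta<5Q$.
* If $\bar\tau\in\overline{W_2}$, take $\nu=1$. Since $W_2\neq\emptyset$, we have $|\bar q-2|>9\delta$. So $\zeta\notin\overline{W_2}$ and $\zeta>5Q$.

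Consider the one or two cells whose closure contains $\zeta$. In each case, (5) shows that their numbers $1-\theta_l^\nu$ have the same sign and modulus at least $1$. By Lemma 5, the limiting residuals are $\alpha\theta(V(w_i)-\chi_i)$, where $|\theta|\ge1$ and $V$ is a convex combination of functions $\Psi_l$. Lemma 4 applies to $V$ with $A'=A\cup\{t_i:i\in J\}$, and again gives a contradiction. ■

## 5. Lower bounds and the possible learning rates

The restrictions found in Section 3 are the only ones.

**Theorem 1.** *Let $K$ be a Gaussian kernel on $[0,1]^d$, $d\ge2$, and let $\gamma:[1,\infty)\to[0,\infty]$.*

(i) *There is a distribution $\rho$ on $X\times[-1,1]$ with $\gamma_\rho=\gamma$ if and only if $\gamma$ is the pointwise lower limit of a sequence of continuous functions $[1,\infty)\to[0,\infty)$.*

(ii) *Let $0<\beta<1$. There is such a distribution with approximation exponent $\beta$ if and only if, in addition, $\gamma\ge1$.*

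For instance, under the hypotheses of [13] the learning exponent can be $q$, or $1+1/q$. It can also be infinite at one prescribed $q_0$ and equal to $1$ elsewhere. Without the approximation hypothesis, the gap can be larger still.

**Theorem 2.** *For the same kernel, let $G\subset[1,\infty)$ be an $F_\sigma$ set and let $a_m\to0$. There is a distribution $\rho$ on $X\times[-1,1]$ such that*

$$\mathcal R_m(q)=O(\sqrt m\,e^{-\sqrt m})\quad(q\in G),\qquad \mathcal R_m(q)\ge a_m\ \text{ for infinitely many }m\quad(q\notin G).$$

So the good exponents can be a single number, the rationals, or all numbers except $2$. In the last case, (2) shows that ridge regression with a suitable sample-dependent parameter attains the fast rate, while every deterministic sequence of parameters is slow.

To attach one block after another, we must restore the condition $\|g\|_\infty<1$.

**Lemma 6.** *Let $S'$ be a labelled set and $o\in S'$. There are an interpolant $\tilde g\in\mathcal H_K$ of $S'$ and an integer $r\ge1$ such that the following holds for every $T$ and all sufficiently small $h>0$. Form $S$ by adding to $S'$ the points $o+h(i,j)$, $0\le i,j\le r$, labelled by $\tilde g$.*

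(a) *The minimal norm interpolant $g$ of $S$ satisfies $\|g\|\le\|\tilde g\|$ and $\|g\|_\infty<1$.*

(b) *For each $q$ there is $\lambda>0$ such that $f_{\mathbf z,q,\lambda}$ has error at most $e^{-T}$ on $S$, for every sample from $S$ that contains $S'$ and has size at most $T$.*

*Proof.* Approximate a continuous interpolant by (G1), and correct the finitely many values. This gives an interpolant $\tilde g$ with $\|\tilde g\|_\infty<1$. By (G2), for some $r$ the distance from $\tilde g$ to the span of the $\partial_1^i\partial_2^jK_o$, $i,j\le r$, is less than $1-\|\tilde g\|_\infty$. Difference quotients converge to these derivatives. So for small $h$ the same bound holds for the span of the $K_x$, $x\in S$. Since $g$ is the projection of $\tilde g$ onto that span, (a) follows.

For (b), the solution $f$ satisfies $\|f\|\le\|\tilde g\|$ and $\mathcal E_{\mathbf z}(f)\le\lambda\|\tilde g\|^q$. For small $\lambda$, its error on $S'$ is at most $e^{-T}/2$. Its error at a new point exceeds that at $o$ by at most $4\kappa_1rh\|\tilde g\|$. ■

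**The distribution.** We construct disjoint labelled layers $X_0,X_1,\dots$, and the output at $x$ is always $y(x)$. The layer $X_0$ is one point $o$ with label $1/2$. Each point of $X_i$, $i\ge1$, has mass $1/P_i$, and $o$ has the remaining mass. With $P_0=2$ and $T_i=P_i^2$, we require

$$|X_i|/P_i\le e^{-T_{i-1}}\qquad(i\ge1). \tag{9}$$

The layers after $X_i$ then have total mass at most $2e^{-T_i}$, and $o$ has mass at least $1/2$.

Round $j\ge1$ is given $Q_j\ge3$ and disjoint compact sets $G_\pm^j\subset[1,Q_j]$. It makes the following choices, in this order.

1. Apply Lemma 6 to the union $S'$ of the existing layers. Fix $\tilde g$ and $r$, then $P_{3j-2}$, and then $h$, using $T=T_{3j-2}$. Put $X_{3j-2}=S\setminus S'$.
2. Begin the construction of Section 4 with $S$, $Q_j$ and $G_\pm^j$. Since $|F|$ is now known, choose $P_{3j-1}$.
3. Choose a large multiple $P=P_{3j}$ of $100$, together with $n$ and $\alpha$. Complete the block, taking $R$ large enough for Proposition 2 with $T=T_{3j}$. Put $X_{3j-1}=F\setminus S$, and let $X_{3j}$ consist of the test points and the switch.

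**Lemma 7.** *There is an absolute constant $C$ such that the following holds with $r_m=C\sqrt m\,e^{-\sqrt m}$ and the parameters of round $j$. For $T_{3j-3}\le m<T_{3j}$ and $q\le Q_j$,*

$$\mathcal R_m(q)\le r_m+\mathbf 1_{\{q\notin G_+^j\}}\,\frac nP\,e^{-m/P}\min\{4,9\alpha^2C_n^2\}. \tag{10}$$

*For $m_j=P/100$ and $q\in G_-^j$,*

$$\mathcal R_{m_j}(q)\ge\frac{n\alpha^2\chi_0^2}{20000\,P}. \tag{11}$$

*Proof.* Let $T_{i-1}\le m<T_i$. Let $\Omega$ be the event that all points of $X_0,\dots,X_{i-1}$ are seen and no point beyond $X_i$ is seen. The layers $X_0,\dots,X_{i-1}$ contain at most $P_{i-1}\le\sqrt m$ points, each of mass at least $1/P_{i-1}$. Thus

$$\operatorname{Prob}(\Omega^c)\le\sqrt m\,e^{-\sqrt m}+2me^{-m}.$$

The squared error after clipping is at most $4$. So $\Omega^c$, the layers beyond $X_i$, and errors of size at most $e^{-T_i}$ together contribute at most $r_m$.

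On $\Omega$, use Lemma 6(b) if $i=3j-2$, Proposition 2(a) if $i=3j-1$, and Proposition 2(a) or (b) if $i=3j$. Each test point is unseen with probability at most $e^{-m/P}$. This proves (10).

By (9), $T_{3j-1}\le m_j<T_{3j}$. At this sample size, each state has probability at least $1-e^{-1/100}$. Given the state, the expected number of draws of test points is at most $m_jn/(P-1)\le n/50$. By Markov's inequality, $|J|\le n/8$ has conditional probability at least $0.84$. For every $\lambda$, the conclusion of Proposition 2(c) therefore holds with probability at least

$$0.84\,(1-e^{-1/100})-\operatorname{Prob}(\Omega^c)\ge1/200 .$$

Multiplying by $(n/(4P))(\alpha\chi_0/5)^2$ gives (11). ■

*Proof of Theorem 1.* Necessity follows from Lemma 1 and Proposition 1.

For sufficiency, write $\gamma=\liminf_{Q\to\infty}\gamma_Q$ with continuous $\gamma_Q\ge0$, $Q=3,4,\dots$. Assign one round to each pair $(Q,\ell)$ with $\ell\in\{1/Q,2/Q,\dots,Q\}$, in order of increasing $Q$. In case (ii), replace $\gamma_Q$ by $\max(\gamma_Q,1)$ and keep only the pairs with $\ell\ge1$. In the round of $(Q,\ell)$ take

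$$G_-=\{q\in[1,Q]:\gamma_Q(q)\le\ell\},\qquad G_+=\{q\in[1,Q]:\gamma_Q(q)\ge\ell+1/Q\},$$

$$n=n_0\lceil P^{(1-\ell)_+}\rceil,\qquad\alpha=\alpha_0P^{-(\ell-1)_+/2}.$$

Since $\ell>0$, condition (9) holds for large $P$.

Up to factors independent of $P$ and $m$, the right side of (11) is at least $P^{-\ell}$, and the last term of (10) is at most

$$P^{-\ell}e^{-m/P}=P^{-1/Q}\,m^{-\ell+1/Q}\,(m/P)^{\ell-1/Q}e^{-m/P}.$$

Here we used the first entry of the minimum for $\ell<1$, and the second, with $n=n_0$, for $\ell\ge1$. The function $t^{\ell-1/Q}e^{-t}$ is bounded on $(0,\infty)$. So for large $P$, the last term of (10) is at most $m^{-\ell+1/Q}$ for all $m$, and the right side of (11) is at least $m_j^{-\ell-1/Q}$.

Fix $q$ and consider the rounds with $Q\ge q$. If $q\notin G_+$, then $\ell>\gamma_Q(q)-1/Q$. Hence, throughout each such round,

$$\mathcal R_m(q)\le r_m+m^{-\gamma_Q(q)+2/Q}.$$

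This gives $\gamma_\rho(q)\ge\gamma(q)$.

If $\gamma(q)<\infty$, let $Q\to\infty$ along a sequence with $\gamma_Q(q)\to\gamma(q)$. For each large such $Q$, some round $j$ has $\gamma_Q(q)\le\ell\le\gamma_Q(q)+1/Q$. In that round $q\in G_-$, so $\mathcal R_{m_j}(q)\ge m_j^{-\gamma_Q(q)-2/Q}$. Therefore $\gamma_\rho(q)=\gamma(q)$.

It remains to verify Definition 2 in case (ii), where $n=n_0$. Let $f_{3j-2}$, $f_{3j-1}$, $f_{3j}$ be the functions $g$, $g+\alpha\Psi$ and the minimal norm interpolant of the block in round $j$. We arrange that, for some numbers $\epsilon_i\to0$,

$$\|f_i-f_\rho\|_\rho^2\le\epsilon_i,\qquad\|f_{i+1}\|\le\log^2(1/\epsilon_i). \tag{12}$$

* Take $\epsilon_{3j-2}=P^{-1/2}$. We have $\|g-f_\rho\|_\rho^2\le4n_0/P+O(\varepsilon^2R^2)+8e^{-P^2}$ and $\|f_{3j-1}\|\le\|g\|+\alpha_0C_{n_0}$. So (12) holds if $P$, and then $R$, are large.
* Take $\epsilon_{3j-1}=e^{-R}$. The squared error of $f_{3j-1}$ on the block is $O(R^2e^{-2R})$, and $\|f_{3j}\|=O(R)$. So (12) holds if $R$ is large and $P_{3j+1}$ is then large enough to make the later layers negligible.
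* Take $\epsilon_{3j}=\exp(-R-\|\tilde g\|)$, with $\tilde g$ from round $j+1$. Then $\|f_{3j+1}\|\le\|\tilde g\|$, and $f_{3j}$ errs only on later layers. So (12) holds if $P_{3j+1}$, which is chosen after $\tilde g$, is large.

These requirements respect the order of the choices. For $\lambda<\epsilon_1$, let $i+1$ be the first index with $\epsilon_{i+1}\le\lambda$. Using $f_{i+1}$ in Definition 2 gives

$$\mathcal D_2(\lambda)\le\lambda+\lambda\log^4(1/\lambda).$$

Since also $\mathcal D_2\le1$, the distribution has every approximation exponent $\beta<1$. ■

*Proof of Theorem 2.* Write $G$ as an increasing union of closed sets $Z_i$. For $q\notin Z_i$ put $s_i(q)=q+1/\operatorname{dist}(q,Z_i)$, with $1/\infty=0$. For integers $i,r\ge1$ define

$$A_{i,r}=\{q\notin Z_i:r\le s_i(q)\le r+1\},\qquad O_{i,r}=\{q\notin Z_i:r-1<s_i(q)<r+2\}.$$

The first set is compact and lies in the second, which is open in $[1,\infty)$. Each $q\notin G$ belongs to infinitely many $A_{i,r}$. Each $q\in G$ belongs to only finitely many $O_{i,r}$.

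Assign one round $j$ to each pair $(i,r)$. Choose $Q_j\ge j+2$ with $A_{i,r}\subset[1,Q_j]$, and put $G_-^j=A_{i,r}$ and $G_+^j=[1,Q_j]\setminus O_{i,r}$. Take $\alpha=\alpha_0$, and let $n$ be the largest even integer with $(n+1)/P\le e^{-T_{3j-1}}$.

As $P\to\infty$, the right side of (11) has a positive limit. So for large $P$ we have $n\ge n_0$, and that right side exceeds $a_{m_j}$. This gives the lower bound for $q\notin G$. Each $q\in G$ lies in $G_+^j$ for all large $j$, so (10) gives the upper bound. ■

## 6. Conclusions

For Gaussian kernels in dimension at least two and bounded outputs, we have characterized the learning exponents of algorithm (1) under optimal sample-independent tuning. In the setting of [13] with $\beta<1$, the guaranteed exponent improves from $\beta$ to $1$ and no further. Above that level, the dependence on $q$ is restricted only by Lemma 1. Without the approximation hypothesis, one exponent can be faster than every power of $1/m$ while all others are arbitrarily slow along a subsequence.

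These results are consistent with the worst-case rates of [11], since they concern individual distributions. Our examples are discrete and noise-free. We have not determined which functions occur when the noise variance is bounded below, when $\beta=1$, or when $d=1$.
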